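\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\lb}{\overline{l}}

\begin{document}

\title{A Short Convergence Proof for\\ Over-the-air Federated Policy Gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Over-the-air federated policy gradient lets many agents add up their gradient estimates on one fading channel. Yang, Huang, Dey, and Shi stated a convergence bound for it with linear speedup in the number of agents. We give a short, self-contained proof of this bound with corrected constants. The inequality $e^z\geq 1+z$ replaces the smoothness analysis of the objective, whose Hessian is never formed, and it also permits larger stepsizes. The bound is false as originally printed, and a three-action example shows that none of the corrections can be undone.
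\end{abstract}

\begin{IEEEkeywords}
Policy gradient, over-the-air aggregation, likelihood ratio, descent inequality, linear speedup.
\end{IEEEkeywords}

\section{Introduction}
Policy gradient (PG) methods solve reinforcement learning (RL) problems by following a gradient estimated from sampled trajectories, for example with G(PO)MDP~\cite{baxter}. In federated RL, several agents share the sampling, and uploading their estimates can become the bottleneck~\cite{chen}. Over-the-air aggregation relieves it by letting the wireless channel compute the sum. Sery and Cohen~\cite{sery} analyzed this technique for convex objectives. Yang~et~al.~\cite{yang} applied it to PG, and Jang~et~al.~\cite{jang} recently studied a sketched natural PG method under a different channel model.

The main theorem of~\cite{yang} bounds the average squared gradient norm along the iterates. Its proof has three ingredients: a smoothness lemma imported from~\cite{chen}, a pathwise descent inequality involving the aggregation error, and a covariance calculation for that error.

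The shortest alternative that we know how to assemble from the literature is the standard stochastic gradient argument~\cite{ghadimi,bottou}. It inserts the first two moments of the update into a quadratic upper bound on the objective. This was done for fading channels in~\cite{sery} and for PG by Yuan~et~al.~\cite{yuan}. That route still needs a smoothness lemma, which is proved by deriving the Hessian of the expected loss and estimating its terms~\cite{papini,yuan}.

In this paper, we remove that step. Once the losses are turned into nonnegative rewards, the quadratic upper bound follows from $e^z\geq1+z$ applied to a likelihood ratio. This way of bounding a return is not new: it underlies expectation-maximization policy search~\cite{dayan,kober,leroux}. The moment calculation and the final telescoping are also standard. Our contributions are the following:
\begin{itemize}
\item We prove the corrected bound from one elementary lemma, without invoking any result on PG or stochastic optimization. The admissible stepsize no longer depends on the bound on the score function.
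\item We show that a few more lines cover the entire range of channel variances claimed in~\cite{yang}.
\item We show that the printed statement is false, and that each constant we change has to be changed.
\end{itemize}

Section~II describes the model and Section~III states the results. Section~IV gives the counterexamples, and Section~V concludes. The whole proof of the main theorem is in Appendices~A and~B.

\emph{Notations:} We write $\|\cdot\|$ and $\|\cdot\|_1$ for the Euclidean and $\ell_1$ norms on $\mathbb{R}^d$, so that $\|\bu\|_1^2\leq d\|\bu\|^2$.

\section{Problem Formulation}
\subsection{Federated Reinforcement Learning}
We use the model of~\cite{yang}. Each of $N$ agents runs its own copy of a Markov decision process with loss $l$, discount factor $\gamma\in(0,1)$, and horizon $T$. The agents share a policy $\pi(a|s;\bt)$ with $\bt\in\mathbb{R}^d$ and seek to minimize
\[
J(\bt)\triangleq\sum_{t=0}^T\gamma^t\,\E_{\bt}[l_t],\qquad l_t\triangleq l(s_t,a_t),
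\]
where $\E_{\bt}$ averages over trajectories of this policy.

\subsection{Policy Gradient}
Define
\[
p_t(\bt)\triangleq\prod_{\tau=0}^t\pi(a_\tau|s_\tau;\bt),\qquad
\phi_t\triangleq\nabla\log p_t(\bt).
\]
The initial distribution and the transitions do not involve $\bt$. Hence $p_t(\bt)$ is the density of the history $(s_0,a_0,\ldots,s_t,a_t)$ with respect to a measure that does not depend on $\bt$. One trajectory yields the G(PO)MDP estimate
\[
X\triangleq\sum_{t=0}^T\gamma^t l_t\phi_t .
\]
Agent $i$ averages $M$ independent copies of $X$ to obtain $\hat\nabla J_i(\bt)$.

\subsection{Over-the-air Aggregation}
In round $k$, all agents transmit at once. Starting from a fixed $\bt^0$, the controller performs the update
\begin{equation}\label{eq:update}
\begin{split}
\bt^{k+1}&=\bt^k-\alpha\bw_k-\frac{\alpha}{N}\bn_k,\\
\bw_k&\triangleq\frac1N\sum_{i=1}^N h_{i,k}\hat\nabla J_i(\bt^k),
\end{split}
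\end{equation}
with stepsize $\alpha>0$ and receiver noise $\bn_k\sim\mathcal{N}(0,\sigma^2I_d)$. Each gain $h_{i,k}$ has mean $m_h>0$ and variance $\sigma_h^2$, so its second moment is
\[
\nu\triangleq m_h^2+\sigma_h^2 .
\]
The gains, the noise, and the trajectories are drawn afresh in each round and are mutually independent given $\bt^k$.

\section{Main Results}
We keep the two assumptions of~\cite{yang}.

\begin{assumption}\label{asm:loss}
The loss takes values in $[0,\lb]$.
\end{assumption}

\begin{assumption}\label{asm:policy}
The function $\log\pi(a|s;\cdot)$ is twice differentiable. For some $G,F>0$ and all $s,a,\bt,i,j$,
\[
\|\nabla\log\pi(a|s;\bt)\|\leq G,\quad
\left|\frac{\partial^2\log\pi(a|s;\bt)}{\partial\theta_i\partial\theta_j}\right|\leq F.
\]
\end{assumption}

The results are stated in terms of $\Delta\triangleq J(\bt^0)-\inf J$ and
\begin{gather*}
V\triangleq\frac{G\lb}{(1-\gamma)^2},\qquad L_0\triangleq\frac{dF\lb}{(1-\gamma)^2},\\
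\Lambda_q\triangleq M(N+1)m_h^2-(M-1)q .
\end{gather*}
One lemma contains all that we need about the decision process.

\begin{lemma}\label{lm}
Under Assumptions~\ref{asm:loss} and~\ref{asm:policy}, we have $\E_{\bt}[X]=\nabla J(\bt)$ and $\|X\|\leq V$. Moreover, for all $\bt,\bu\in\mathbb{R}^d$,
\begin{equation}\label{eq:descent}
J(\bt+\bu)\leq J(\bt)+\langle\nabla J(\bt),\bu\rangle+\frac{L_0}{2d}\|\bu\|_1^2 .
\end{equation}
\end{lemma}
\begin{proof}
The proof is in Appendix~A.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{asm:loss} and~\ref{asm:policy} hold, and suppose that $c\triangleq\alpha m_hL_0\leq1$. For every $q$ with $c\nu\leq q\leq(N+1)m_h^2$ and every $K\geq1$,
\begin{equation}\label{eq:main}
\begin{split}
&\frac1K\sum_{k=0}^{K-1}\E\left[\|\nabla J(\bt^k)\|^2\right]\\
&\qquad\leq\frac{2MNm_h\Delta}{\alpha\Lambda_qK}+\frac{cM\sigma^2}{N\Lambda_q}+\frac{qV^2}{\Lambda_q}.
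\end{split}
\end{equation}
In particular, if $\nu\leq(N+1)m_h^2$, then \eqref{eq:main} holds with $q=\nu$ for all $\alpha\leq1/(m_hL_0)$.
\end{theorem}
\begin{proof}
The proof is in Appendix~B.
\end{proof}

\begin{remark}\label{rem:compare}
To compare with~\cite[Theorem~1]{yang}, put
\[
L\triangleq\left(dF+G^2+\frac{2\gamma G^2}{1-\gamma}\right)\frac{\lb}{(1-\gamma)^2},
\]
and let $L_{\mathrm p}$ be $\gamma L$ with $F$ in place of $dF$. The printed theorem assumes $\sigma_h^2\leq(N+1)m_h^2$ and $\alpha\leq1/(m_hL_{\mathrm p})$. It asserts \eqref{eq:main} with $(q,c,V)$ replaced by $(\sigma_h^2,m_h^2,\gamma V)$.

Its proof takes $\E[h_{i,k}^2]$ to be $\sigma_h^2$ rather than $\nu$, and $\E\|\bn_k/m_h\|^2$ to be $\sigma^2$ rather than $d\sigma^2/m_h^2$. It also counts $t$ rather than $t+1$ terms in $\phi_t$, and uses the smoothness constant $L_{\mathrm p}$ rather than $L$. With these points repaired, it yields \eqref{eq:main} with $(q,c)$ replaced by $(\nu,d)$, provided that $\nu\leq(N+1)m_h^2$ and $\alpha\leq1/(m_hL)$. Theorem~\ref{thm:main} implies this repaired statement in full, because $L_0\leq L$ and $c\leq1\leq d$.
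\end{remark}

The complexities announced in~\cite{yang} follow, with no restriction on the channel variance.

\begin{corollary}
Under Assumptions~\ref{asm:loss} and~\ref{asm:policy}, the stepsize $\alpha=m_h/(\nu L_0)$ makes the left-hand side of \eqref{eq:main} at most
\[
\frac{2\nu L_0\Delta}{m_h^2K}+\frac{\sigma^2}{\nu N^2}+\frac{V^2}{MN}.
\]
Thus accuracy $\epsilon$ is reached with $K=\mathcal{O}(1/\epsilon)$ rounds, $N=\mathcal{O}(1/\sqrt\epsilon)$ agents, and batch size $M=\mathcal{O}(1/(N\epsilon))$.
\end{corollary}
\begin{proof}
Here $c=m_h^2/\nu\leq1$. Take $q=m_h^2$, for which $\Lambda_q=(MN+1)m_h^2$.
\end{proof}

The repaired condition $\nu\leq(N+1)m_h^2$ is slightly narrower than the printed condition on the variance. The latter can also be kept, together with the whole stepsize range $\alpha\leq1/(m_hL)$.

\begin{theorem}\label{thm:var}
Let Assumptions~\ref{asm:loss} and~\ref{asm:policy} hold. If $\sigma_h^2\leq(N+1)m_h^2$ and $\alpha\leq1/(m_hL)$, then \eqref{eq:main} holds with $q=\max\{\sigma_h^2,m_h^2\}$ and $c=\alpha m_hL_0\leq1$.
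\end{theorem}
\begin{proof}
The proof is in Appendix~C.
\end{proof}

\begin{remark}
The dimension enters only through the product $dF$. Bounds on the effect of isotropic noise without a further factor $d$ are known in private optimization~\cite{ma}. If $F$ bounds the spectral norm of $\nabla^2\log\pi$, then $\|\bu\|$ can replace $\|\bu\|_1$ in \eqref{eq:taylor} below. The same proofs then give both theorems with $F$ in place of $dF$ and $d\sigma^2$ in place of $\sigma^2$.
\end{remark}

\section{Counterexamples}
This section explains the changed constants and is not used in the proofs. Theorem~\ref{thm:var} turns into the printed statement under five substitutions:
\begin{enumerate}
\item[(i)] $\sigma_h^2$ for $q$;
\item[(ii)] $\gamma V$ for $V$;
\item[(iii)] $m_h^2$ for $c$;
\item[(iv)] $\gamma L$ for $L$;
\item[(v)] $F$ for $dF$ in $L$.
\end{enumerate}
We show that the printed statement is false, and that each substitution alone makes Theorem~\ref{thm:var} false.

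Let the actions be $-1,0,1$. In the initial state, action $a$ costs $|a|$, after which the process stays in a state with zero loss. For $0<\delta\leq1/4$ and $x=d^{-1/2}\sum_j\theta_j$, set
\begin{align*}
\pi(0|s;\bt)&=(1+\delta\cos x)/2,\\
\pi(\pm1|s;\bt)&=(1-\delta\cos x\pm\delta\sin x)/4 .
\end{align*}
Each probability is a constant multiple of some $1+f(x)$ with $|f|,|f'|,|f''|\leq2\delta\leq1/2$. So the assumptions hold with $\lb=1$, $G=4\delta$, and $F=8\delta/d$. Also,
\[
J(\bt)=\frac{1-\delta\cos x}{2},\qquad\|\nabla J(\bt)\|^2=\frac{\delta^2\sin^2x}{4}.
\]
Take $N=1$ and a constant gain $m_h$. In Theorem~\ref{thm:var} we then have $q=m_h^2$ and $\Lambda_q=(M+1)m_h^2$.

First, let $d=1$, $\delta=1/4$, and $\gamma\leq1/2$, so that $L_{\mathrm p}\leq L\leq20$. Take $\alpha=1/(20m_h)$, $K=2$, and $\bt^0=0$, which gives $\Delta=0$. At $\bt^0$, the estimate $X$ equals $\pm1/3$ with probability $3/16$ each and is zero otherwise. For $M=1$ and $\sigma=0$, the left-hand side of \eqref{eq:main} is therefore
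\[
\frac{3}{1024}\sin^2\frac1{60}>0 .
\]
The printed bound is zero, and so is the bound under (i). By continuity, both also fail for small positive $\sigma$ and $\sigma_h$. Under (ii), the bound is $\gamma^2V^2/2$, which tends to zero with $\gamma$.

For (iii), keep this setting but take $\sigma=m_h$. The bound is at most $m_h^2+V^2/M$, which vanishes as $m_h\to0$ and $M\to\infty$. In this limit, $\bt^1$ converges in law to $\mathcal{N}(0,1/400)$, so the left-hand side has a positive limit.

Finally, let $L'$ be the constant produced by (iv) or (v). Take $m_h=1$, $\sigma=0$, $K=1$, and $\alpha=1/L'$, and start where $\cos x=0$, so that $\Delta=\delta/2$. As $M\to\infty$, the claimed inequality becomes $\delta^2/4\leq L'\delta$. Under (iv), this fails as $\gamma\to0$. Under (v), it fails for $\gamma=1/2$ and $d=1/\delta=1000$, where $L'=224\delta^2<\delta/4$.

\section{Conclusion}
We have proved a corrected form of the convergence theorem of~\cite{yang} from one likelihood-ratio inequality and the second moment of an average. The printed constants cannot be kept, but the linear speedup and the orders of the communication and sampling complexities are valid. Since Lemma~\ref{lm} does not involve the channel, it may also shorten other PG analyses that use smoothness only as an upper bound on the loss.

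\appendices
\section{Proof of Lemma~\ref{lm}}
Since $\nabla p_t=p_t\phi_t$, every bounded function $f$ of the history up to time $t$ satisfies
\begin{equation}\label{eq:score}
\nabla\E_{\bt}[f]=\E_{\bt}[f\phi_t].
\end{equation}
We may differentiate under the integral because $\|\phi_t\|\leq(t+1)G$, which also gives $p_t(\bt+\bu)\leq e^{(t+1)G\|\bu\|}p_t(\bt)$. Taking $f=l_t$ shows that $\E_{\bt}[X]=\nabla J(\bt)$. The identity $\sum_{t\geq0}(t+1)\gamma^t=(1-\gamma)^{-2}$ gives $\|X\|\leq V$.

Put $Z_t\triangleq\log p_t(\bt+\bu)-\log p_t(\bt)$. By Taylor's theorem and Assumption~\ref{asm:policy},
\begin{equation}\label{eq:taylor}
Z_t=\langle\phi_t,\bu\rangle-R_t,\qquad|R_t|\leq\tfrac12(t+1)F\|\bu\|_1^2 .
\end{equation}
Let $r_t\triangleq\lb-l_t\in[0,\lb]$. Up to an additive constant, $J(\bt)$ equals $-\sum_t\gamma^t\E_{\bt}[r_t]$. A change of measure, the inequality $1-e^z\leq-z$, and \eqref{eq:score} with $f=r_t$ give in turn
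\begin{equation}\label{eq:key}
\begin{split}
J(\bt+\bu)-J(\bt)&=\sum_t\gamma^t\E_{\bt}\left[r_t(1-e^{Z_t})\right]\\
&\leq-\sum_t\gamma^t\E_{\bt}[r_tZ_t]\\
&=\langle\nabla J(\bt),\bu\rangle+\sum_t\gamma^t\E_{\bt}[r_tR_t].
\end{split}
\end{equation}
By \eqref{eq:taylor}, the last sum is at most $L_0\|\bu\|_1^2/(2d)$. \qed

\section{Proof of Theorem~\ref{thm:main}}
Let $\E_k$ denote expectation given $\bt^k$, and put $g_k\triangleq\|\nabla J(\bt^k)\|^2$. By Lemma~\ref{lm}, $\E_k[\bw_k]=m_h\nabla J(\bt^k)$.

If $n$ independent vectors have mean $\mu$ and second moment at most $b$, then expanding the square shows that their average has second moment at most $(b+(n-1)\|\mu\|^2)/n$. Applying this to the $M$ trajectories and then to the $N$ agents gives
\begin{equation}\label{eq:moment}
\begin{split}
MN\,\E_k\|\bw_k\|^2\leq{}&\nu\left(V^2+(M-1)g_k\right)\\
&+M(N-1)m_h^2g_k .
\end{split}
\end{equation}

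Split the update \eqref{eq:update} into the move $-\alpha\bw_k$ followed by the $d$ coordinates of $-\alpha\bn_k/N$, one at a time. Apply \eqref{eq:descent} to each move. A noise move is centered and independent of its starting point, so its linear term has mean zero. Using $\|\bw_k\|_1^2\leq d\|\bw_k\|^2$, we obtain
\[
\E_k[J(\bt^{k+1})]-J(\bt^k)\leq-\alpha m_hg_k+\frac{L_0\alpha^2}{2}\Big(\E_k\|\bw_k\|^2+\frac{\sigma^2}{N^2}\Big).
\]
Multiply by $2MNm_h/\alpha$, and then use \eqref{eq:moment} with $c\leq1$ and $c\nu\leq q$:
\begin{equation}\label{eq:step}
\begin{split}
&\frac{2MNm_h}{\alpha}\left(\E_k[J(\bt^{k+1})]-J(\bt^k)\right)\\
&\quad\leq-2MNm_h^2g_k+cMN\,\E_k\|\bw_k\|^2+\frac{cM\sigma^2}{N}\\
&\quad\leq-\Lambda_qg_k+qV^2+\frac{cM\sigma^2}{N}.
\end{split}
\end{equation}
Take expectations and sum over $0\leq k<K$. The left-hand side telescopes to at least $-2MNm_h\Delta/\alpha$. Since $\Lambda_q\geq(N+1)m_h^2>0$, rearranging and dividing by $K\Lambda_q$ gives \eqref{eq:main}. \qed

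\section{Proof of Theorem~\ref{thm:var}}
We bound the last sum in \eqref{eq:key} differently, using a special case of Hoeffding's lemma that we prove directly. Let $B\triangleq(t+1)G\|\bu\|$, so that $|Z_t|\leq B$. The convex function $\psi(\lambda)\triangleq\E_{\bt}[e^{\lambda Z_t}]$ has $\psi(0)=\psi(1)=1$. Thus $\psi''\leq B^2\psi\leq B^2$ on $[0,1]$, and Taylor's theorem gives $0\leq\E_{\bt}[Z_t]+B^2/2$. By \eqref{eq:score} with $f=1$, it follows that $\E_{\bt}[R_t]=-\E_{\bt}[Z_t]\leq B^2/2$.

Now $r_tR_t\leq\lb(|R_t|+R_t)/2$, so the last sum in \eqref{eq:key} is at most
\[
\frac{\lb\|\bu\|^2}{4}\sum_{t\geq0}\gamma^t\left((t+1)dF+(t+1)^2G^2\right)=\frac L4\|\bu\|^2 .
\]
Use this bound for the move $-\alpha\bw_k$ in Appendix~B. Since $\alpha m_hL\leq1$, the coefficient of $MN\,\E_k\|\bw_k\|^2$ in \eqref{eq:step} can be taken to be $1/2$ instead of $c$. As $\nu/2\leq q\leq(N+1)m_h^2$, the last line of \eqref{eq:step} and the telescoping are unchanged. \qed

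\end{document}
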